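\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{The Price of Modular Error Feedback\\ in Linear Time-Invariant Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast distributed nonconvex learning can be when error feedback is attached to the links as a separate module. In detail, we consider linear time-invariant methods, with any finite memory, in which a sender uses the error feedback state only to form the compressed residual. Complexity is the worst-case normalized sum of squared gradient norms at an agent, in dimension at least two. For $c$-contractive compressors, $c\le1/2$, that may be biased and may differ between links, the optimal complexity on every connected graph of diameter $D$ is $\Theta(D\log(1+D)/c)$. The logarithm disappears if the compressors are unbiased and independent, or if the senders may feed back the link state. Additionally, on a ring of $N\ge16$ agents, Compressed ADMM-Tracking Gradient has complexity $\Omega(N^{3/2}/c)$ for every tuning, even if all links use the same compressor. For $1$-smooth costs and $N\ge c^{-2/3}$ this order is attained, whereas $O(N)$ is attained without compression.
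\end{abstract}

\section{Introduction}

Networks of sensors, robots, and computers often train a common model by exchanging messages with their neighbors. With $N$ agents, the task is
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x),\qquad f(x):=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where the smooth and possibly \emph{nonconvex} loss $f_i$ is known only to agent $i$. For large $n$ the messages are compressed, and error feedback is used to retain exact convergence. Carnevale and Bastianello~\cite{source} do this in a \emph{modular} way. They take ADMM-Tracking Gradient~\cite{atg} and route each message through an error feedback link of EF21 type~\cite{ef21}. They prove almost sure convergence for unbiased contractive compressors, experiment with biased ones, and propose the construction as a template for further algorithms. Our subject is \emph{the best performance that this template can deliver with biased compressors}.

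Several distributed methods tolerate bias~\cite{choco,beer,motef,ced}. They are not modular in the above sense, since each agent also uses the compressed copy of its own message in its update. As for limitations, the known lower bounds contain a factor $D$, the network diameter~\cite{scaman,lu}, or, with a central server, a factor $1/c$, where $c$ is the contraction parameter~\cite{huang,he}. Tight rates for specific error feedback algorithms are studied in~\cite{tight}. These results do not distinguish modular designs from other ones. We are not aware of an earlier lower bound in which compression forces superlinear growth in $D$ on a whole class of methods.

Our main contribution is such a bound, together with a matching algorithm. We consider all linear time-invariant modular methods, and contractive compressors that may depend on the link. On every connected graph, the optimal worst-case sum of squared gradient norms has order $D\log(1+D)/c$. Both bias and modularity are needed for the logarithm, since removing either one gives $O(D/c)$. We then show that the algorithm of~\cite{source} pays a polynomial price. On a ring, for fixed $c\le1/2$ and $1$-smooth costs, its optimally tuned complexity is $\Theta(N^{3/2})$, compared with $O(N)$ without compression.

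The general lower bound combines two tools. The first is a rescaling of the signals along the graph, akin to the imaginary gauge transformation of~\cite{hatano}. The second is a Poisson integral, in the spirit of the Bode-type limitations for vehicle strings~\cite{seiler,middleton}. The matching algorithm relays information over a spanning tree, as in~\cite{relay}, through a filter with about $\log_2 D$ time scales.

\noindent\textit{Notation:} $\cG$ is a connected undirected graph with $N\ge2$ nodes, neighbor sets $\cN_i$, and diameter $D$. The Euclidean norm is $|\cdot|$, the imaginary unit is $\ii$, and $\lesssim$ hides a universal constant. A signal $s=(s^t)_{t\ge0}$ is identified with the series $\sum_t s^t\zeta^t$, so that $\zeta$ is the unit delay. We set $\Delta:=1-\zeta$ and, on the unit circle $\zeta=e^{\ii\theta}$, $\nu:=|1-\zeta|$. We write $\|s\|^2:=\sum_{t<T}\E|s^t|^2$ for an arbitrary finite horizon $T$. By Parseval's identity and causality, the gain in this norm of a rational filter without poles in $|\zeta|\le1$ is at most its largest norm on the unit circle.

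\section{Problem Description and Preliminaries}

\subsection{Problem Setup}

The costs are those of~\cite{source}, except that $f$ is normalized as an average.

\begin{assumption}\label{ass:cost}
The dimension is $n\ge2$, each $\nabla f_i$ is $L$-Lipschitz, and $f$ is radially unbounded, with minimum $f^\star$.
\end{assumption}

To convey a message $u_{ij}^t$ to $j\in\cN_i$, agent $i$ transmits a compressed residual, and both ends of the link update
\begin{equation}\label{eq:link}
m_{ij}^{t+1}=m_{ij}^t+\cC_{ij}(u_{ij}^t-m_{ij}^t),\qquad m_{ij}^0=0.
\end{equation}

\begin{assumption}\label{ass:comp}
For a given $c\in(0,1/2]$, each possibly random map $\cC_{ij}$ satisfies $\E|\cC_{ij}(v)-v|^2\le(1-c)|v|^2$ for all $v$. The random draws are independent across links and iterations.
\end{assumption}

Compared with~\cite[Assumption~2]{source}, we allow bias, and we index the compressors by link rather than by sender. Let $e^t:=m^{t+1}-u^t$ be the error of a link. Since $u-m=\Delta u-\zeta e$, we have $\|e\|\le\sqrt{1-c}\,(\|\Delta u\|+\|e\|)$, and therefore
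\begin{equation}\label{eq:linkgain}
m=\zeta(u+e),\qquad \|e\|\le(2/c)\|\Delta u\|.
\end{equation}

\subsection{Compressed ADMM-Tracking Gradient}

With parameters $\alpha\in(0,1]$ and $\rho,\gamma,\delta>0$, the method in~\cite[Algorithm~2]{source} consists of~\eqref{eq:link} and
\begin{equation}\label{eq:catg}
\begin{aligned}
\col(y_i^t,s_i^t)&=\frac{1}{1+\rho|\cN_i|}\Big(\col(x_i^t,\nabla f_i(x_i^t))+\sum_{j\in\cN_i}z_{ij}^t\Big),\\
x_i^{t+1}&=x_i^t+\gamma(y_i^t-x_i^t)-\gamma\delta s_i^t,\\
u_{ij}^t&=-z_{ij}^t+2\rho\col(y_i^t,s_i^t),\\
z_{ij}^{t+1}&=(1-\alpha)z_{ij}^t+\alpha m_{ji}^t.
\end{aligned}
\end{equation}
We start all its variables from zero. Apart from the gradient, \eqref{eq:catg} is linear and time-invariant. Moreover, it involves the incoming link states $m_{ji}$, but not the outgoing ones $m_{ij}$.

\section{Limits of Modular Error Feedback}

In this section we keep only these two features and leave the rest of the design free.

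\begin{definition}\label{def:modular}
In a \emph{modular method}, the state of agent $i$ and each message $u_{ij}^t$ are finite lists of vectors in $\R^n$. The initial state is zero, and the links obey~\eqref{eq:link}. The estimate $x_i^t$ is a linear combination of the vectors in the current state and in $m_{ji}^t$, $j\in\cN_i$. Each vector in the next state and in $u_{ij}^t$ is a linear combination of the same vectors and of $\nabla f_i(x_i^t)$. The coefficients are real constants, which may depend on $i$, $\cG$, $L$, and $c$.
\end{definition}

Thus the agents may know the whole graph, follow different laws, and use any finite memory and message length. Let
\[
\Gamma:=L(f(0)-f^\star)+\frac1N\sum_{i=1}^N|\nabla f_i(0)|^2 .
\]
The \emph{complexity} of a method is the smallest $K\in[0,\infty]$ such that
\begin{equation}\label{eq:K}
\sum_{t=0}^\infty\E|\nabla f(x_i^t)|^2\le K\,\Gamma
\end{equation}
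for all agents, costs, and compressors allowed by Assumptions~\ref{ass:cost} and~\ref{ass:comp}. Equivalently, $K$ is the best constant in the usual nonconvex guarantee $\frac1T\sum_{t<T}\E|\nabla f(x_i^t)|^2\le K\Gamma/T$, required for all $T$.

\begin{theorem}\label{th:lower}
Under Assumptions~\ref{ass:cost} and~\ref{ass:comp}, every modular method on every connected graph has
\[
K\ge\frac{D\log(1+D)}{1000\,c}.
\]
The bound already holds for quadratic costs with Hessian $LI$.
\end{theorem}

The next theorem shows that this order is optimal and identifies the source of the logarithm.

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{ass:cost} and~\ref{ass:comp}, on every connected graph there are methods whose messages contain at most one vector and that have the following properties.
\begin{itemize}
\item[(i)] A modular method has $K\lesssim D\log(1+D)/c$.
\item[(ii)] If only unbiased compressors are allowed, a modular method has $K\lesssim D/c$.
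\item[(iii)] If the linear combinations of agent $i$ may also involve $m_{ij}^t$, a method has $K\lesssim D/c$.
\end{itemize}
\end{theorem}

Finally, we return to~\eqref{eq:catg} on the ring, the graph used in the experiments of~\cite{source}.

\begin{theorem}\label{th:ring}
Under Assumptions~\ref{ass:cost} and~\ref{ass:comp}, consider~\eqref{eq:catg} on a ring of $N\ge16$ agents.
\begin{itemize}
\item[(i)] For all $\alpha\in(0,1]$ and $\rho,\gamma,\delta>0$, we have $K\ge N^{3/2}/(3100\,c)$, even if all links must use the same compressor.
\item[(ii)] For $L=1$, some tuning gives $K\lesssim N^{3/2}/c+1/c^2$. For $L=1$ and identity compressors, some tuning gives $K\lesssim N$.
\end{itemize}
\end{theorem}

\begin{remark}
The lower bounds are worst-case over Assumption~\ref{ass:comp}, and make no claim about Top-$k$ or Rand-$k$ in particular. They concern the sum~\eqref{eq:K} rather than the best iterate. Theorem~\ref{th:lower} uses different compressors on different links, and does not cover time-varying or nonlinear update laws.
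\end{remark}

\section{Complexity Analysis}

The analysis has three parts: 1) Sections~\ref{sec:rot} and~\ref{sec:lower} introduce the hard compressors and prove Theorem~\ref{th:lower}; 2) Sections~\ref{sec:relay} and~\ref{sec:upper} construct a relay and prove Theorem~\ref{th:upper}; 3) Sections~\ref{sec:modes} and~\ref{sec:ring} study the modes of the ring and prove Theorem~\ref{th:ring}.

\subsection{Rotating Compressors}\label{sec:rot}

We identify the first two coordinates of $\R^n$ with $\mathbb C$. In all lower bounds, the other coordinates enter each cost through $\frac L2|\cdot|^2$. They then remain zero, and we omit them. The \emph{multiplier} $\kappa\in\mathbb C$ is the compressor that multiplies the complex coordinate of each vector by $\kappa$. It satisfies Assumption~\ref{ass:comp} if $|1-\kappa|^2\le1-c$, which holds for $\kappa\in\{2c,\,c(1\pm\ii)\}$. It turns~\eqref{eq:link} into
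\begin{equation}\label{eq:F}
m=F_\kappa u,\qquad F_\kappa:=\frac{\zeta}{\zeta+\Delta/\kappa}.
\end{equation}
We fix $b:=1/(2c)\ge1$ and $\kappa_0:=c(1-\ii)$, so that $1/\kappa_0=b(1+\ii)$, and we define
\begin{equation}\label{eq:Phi}
\Phi:=\frac{F_{\bar\kappa_0}}{F_{\kappa_0}}=\frac{\zeta+b(1+\ii)\Delta}{\zeta+b(1-\ii)\Delta}.
\end{equation}
Since $|1-\kappa_0|<1$, this function has no zeros or poles in $|\zeta|\le1$.

\begin{remark}
The multipliers can be replaced by compressors that save communication. With probability $2c$, apply the multiplier $\kappa/(2c)$ and transmit; otherwise, send nothing. The relative mean square error is at most $1-2c+2c\cdot\frac12=1-c$. All our hard costs are quadratic, so the mean trajectory is the one generated by $\kappa$. By Jensen's inequality, the lower bounds carry over.
\end{remark}

Take two agents at distance $D$ and let $\ell:=\lceil D/2\rceil$. Every agent is at distance at least $\ell$ from one of them. Hence, for one of the two, say $o$, the set $\cS:=\{i\mid\operatorname{dist}(i,o)\ge\ell\}$ has at least $N/2$ elements. We choose
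\begin{equation}\label{eq:hard}
f_i(x)=\tfrac L2|x-1|^2\ \text{ for }i\in\cS,\qquad f_i(x)=\tfrac L2|x|^2\ \text{ for }i\notin\cS.
\end{equation}
Let $\ell_i:=\max\{0,\ell-\operatorname{dist}(i,o)\}$, which changes by at most one along each link. We compare two scenarios. In the first, the links along which $\ell_i$ increases use $\kappa_0$, and those along which it decreases use $\bar\kappa_0$. In the second, these two multipliers are exchanged. All other links use $\kappa_0$ in both.

\begin{lemma}\label{lem:gauge}
For any modular method, the estimates $x_i$ and $x_i'$ in the two scenarios satisfy $x_i'=\Phi^{\ell_i}x_i$.
\end{lemma}

The next lemma shows that two step responses related in this way cannot both settle quickly.

\begin{lemma}\label{lem:poisson}
Let $K'\ge1$, and let $E_1,E_2$ be rational power series with $\sum_t|E_a^t|^2\le K'$ for $a=1,2$. If $G_a:=1+\Delta E_a$ satisfy $G_2=\Phi^\ell G_1$, then
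\[
K'\ge\frac{b\ell}{41}\log\Big(1+\frac34\ell^2\Big).
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:gauge} and~\ref{app:poisson}.

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

Suppose $K<\infty$. For~\eqref{eq:hard}, the minimizer is $x^\star=|\cS|/N\ge1/2$, the gradient is $\nabla f(x)=L(x-x^\star)$, and
\[
\Gamma=L^2\big((x^\star)^2/2+x^\star\big)\le\tfrac52(Lx^\star)^2 .
\]
Let $E_a^t:=x_o^t/x^\star-1$ in scenario $a$. These series are rational, because the closed loop is a finite-dimensional linear system with constant input. By~\eqref{eq:K}, $\sum_t|E_a^t|^2\le K':=\frac52K$, and $K'\ge1$ since $x_o^0=0$. Moreover, $1+\Delta E_a=\Delta x_o/x^\star$ and $\ell_o=\ell$. Lemma~\ref{lem:gauge} thus provides the hypothesis of Lemma~\ref{lem:poisson}. Since $(1+\frac34\ell^2)^2\ge1+2\ell\ge1+D$, we conclude that
\[
K\ge\frac25\cdot\frac1{2c}\cdot\frac{D}{82}\cdot\frac12\log(1+D)=\frac{D\log(1+D)}{820\,c}.\tag*{$\square$}
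\]

\subsection{A Multiscale Relay}\label{sec:relay}

The intuition behind the design is as follows. A biased link can amplify a low frequency $\theta$ by a relative amount of order $|\theta|/c$. Each hop should attenuate by as much for $c/D\lesssim|\theta|\lesssim c$, and each octave of this range costs a delay of order $1/c$.

For $a>0$, the low-pass filter $H_a:=1/(1+a\Delta)$ satisfies
\begin{equation}\label{eq:Ha}
1-H_a=a\Delta H_a,\qquad |H_a|^{-2}=1+a(a+1)\nu^2\ \text{ for }|\zeta|=1.
\end{equation}
Let $M:=64/c$ and $J:=\lceil\log_2(1+D)\rceil$. In case (i) of Theorem~\ref{th:upper}, we use
\begin{equation}\label{eq:H}
H:=2^{-J}H_{2^JM}+\sum_{j=1}^J2^{-j}H_{2^jM},\qquad \sigma:=(J+1)M.
\end{equation}
In cases (ii) and (iii), we use $H:=H_M$ and $\sigma:=M$. In all cases, $|H|\le1$ and $|1-H|\le\sigma\nu$ on the unit circle.

To \emph{send} a signal $w$ over a link means to set $u=w$ in cases (i) and (ii). In case (iii), it means to set
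\begin{equation}\label{eq:outer}
u^t=w^t+\xi^t,\qquad \xi^{t+1}=\xi^t+\frac{w^t-m^{t+1}}{1+M},\qquad\xi^0=0.
\end{equation}
This adds classical error compensation~\cite{seide} to the link, a combination also used in~\cite{econtrol,ced}.

Consider a tree in $\cG$ with root $o$ and depth at most $D$. Its nodes have weights $\omega_i\ge0$ that sum to one, and every leaf has positive weight. Given input signals $g_i$, the \emph{relay} forms
\begin{equation}\label{eq:relay}
w_i=\omega_ig_i+\sum_{j\text{ child of }i}Hm_{ji},
\end{equation}
and each $i\ne o$ sends $w_i$ to its parent. The inputs have finite second moments and may depend on earlier compressor draws.

\begin{lemma}\label{lem:relay}
In each of the three cases, with $\tau:=2D\sigma$,
\[
\Big\|w_o-\sum_i\omega_ig_i\Big\|\le\tau\Big(\sum_i\omega_i\|\Delta g_i\|^2\Big)^{1/2}.
\]
\end{lemma}

Lemma~\ref{lem:relay} is proved in Appendix~\ref{app:relay}.

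\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:upper}

We first record a consequence of the descent lemma. If $x^{t+1}=x^t-\gamma g^t$ and $x^0=0$, summing over $t$ gives
\[
\|\nabla f(x)\|^2+(1-\gamma L)\|g\|^2\le2(f(0)-f^\star)/\gamma+\|g-\nabla f(x)\|^2 .
\]
Hence, if $\gamma L\le\frac1{10}$ and $\|g-\nabla f(x)\|\le\frac12\|g\|+\varepsilon$, then
\begin{equation}\label{eq:descent}
\|\nabla f(x)\|^2+\tfrac25\|g\|^2\le\frac{2\Gamma}{\gamma L}+2\varepsilon^2 .
\end{equation}

Fix a breadth-first spanning tree with any root $o$. The method has three blocks.
\begin{enumerate}
\item Each agent sends $x_i$ to its children. An agent $i$ with parent $j$ sets $x_i=Hm_{ji}$.
\item The agents run~\eqref{eq:relay} with $\omega_i=1/N$ and $g_i=H_\tau\nabla f_i(x_i)$.
\item The root updates $x_o^{t+1}=x_o^t-\gamma w_o^t$, with $\gamma:=1/(10L\tau)$.
\end{enumerate}
This method is modular in cases (i) and (ii). In case (iii), it reads the outgoing link states through~\eqref{eq:outer}.

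On the path from $o$ to $i$, the first block is a relay with root $i$ and all the weight at $o$. Lemma~\ref{lem:relay} gives $\|x_i-x_o\|\le\tau\|\Delta x_o\|$. Now decompose
\[
\nabla f_i(x_i)=\nabla f_i(0)+[\nabla f_i(x_o)-\nabla f_i(0)]+[\nabla f_i(x_i)-\nabla f_i(x_o)].
\]
The impulse response of $H_\tau$ has squared norm $1/(2\tau+1)$, while $H_\tau$ and $\Delta H_\tau$ have gains at most $1$ and $1/\tau$. Applying these three facts to the three terms, we get
\[
\|\Delta g_i\|\le|\nabla f_i(0)|/\sqrt\tau+2L\|\Delta x_o\|.
\]
By~\eqref{eq:Ha}, $\|g_i-\nabla f_i(x_i)\|=\tau\|\Delta g_i\|$. Lemma~\ref{lem:relay}, applied to the second block, then yields
\begin{align*}
\|w_o-\nabla f(x_o)\|&\le2\tau\Big(\frac1N\sum_i\|\Delta g_i\|^2\Big)^{1/2}+L\tau\|\Delta x_o\|\\
&\le5L\tau\|\Delta x_o\|+2\sqrt{\tau\Gamma}\le\tfrac12\|w_o\|+2\sqrt{\tau\Gamma}.
\end{align*}
By~\eqref{eq:descent}, $\|\nabla f(x_o)\|^2+\frac25\|w_o\|^2\le28\tau\Gamma$. Finally, $\|\nabla f(x_i)\|\le\|\nabla f(x_o)\|+\frac1{10}\|w_o\|$. Letting $T\to\infty$ gives $K\le29\tau$, which proves all three claims.\hfill$\square$

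\subsection{Modes of the Ring}\label{sec:modes}

Label the agents by $j\in\mathbb Z/N\mathbb Z$, and write $v_j:=\col(x_j,\nabla f_j(x_j))$ and $\hat v_j:=\col(y_j,s_j)$. We use the variable $p:=1/\zeta-1$, for which
\begin{equation}\label{eq:region}
|\zeta|<1\iff|1+p|>1\iff\re(1/p)>-1/2 .
\end{equation}
If all links use the multiplier $\kappa$, then~\eqref{eq:catg} and~\eqref{eq:F} give $\Lambda z_{ij}=u_{ji}$, where $\Lambda:=(1+p/\alpha)(1+p/\kappa)$. Adding and subtracting the two equations of an edge, we find
\begin{equation}\label{eq:z}
z_{ij}=\frac{\rho(\hat v_i+\hat v_j)}{\Lambda+1}+\frac{\rho(\hat v_j-\hat v_i)}{\Lambda-1}.
\end{equation}
Consider the spatial mode $e^{\ii kj}$, where $k\in(-\pi,\pi]$ is a multiple of $k_1:=2\pi/N$. On this mode, the first line of~\eqref{eq:catg} becomes
\begin{equation}\label{eq:Y}
(1+Y_k)\hat v=v,\qquad Y_k:=2\rho\Big(C_k^2\varphi+\frac{S_k^2}{\varphi}\Big),\qquad\varphi:=\frac{\Lambda-1}{\Lambda+1},
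\end{equation}
with $C_k:=\cos(k/2)$ and $S_k:=|\sin(k/2)|$. For real $\kappa\in(0,1]$, in the region~\eqref{eq:region} we have
\begin{equation}\label{eq:positive}
|\Lambda|>1,\qquad\re\varphi>0,\qquad\re Y_k>0.
\end{equation}
The next lemma gives three restrictions on the tuning.

\begin{lemma}\label{lem:tuning}
Let $1/\eta:=1/\alpha+b$ and $\bar\rho:=\max\{1,\rho\}$. Suppose that~\eqref{eq:K} holds with $K<\infty$ whenever all links use the same compressor. Then
\[
\frac1{24K}\le\eta k_1,\qquad\frac1{24K}\le\bar\rho\,\eta k_1^2,\qquad \eta b\le4\max\{\bar\rho^{-1/2},k_1\}.
\]
\end{lemma}

For the converse, we bound the error with which $\hat v_j$ tracks the average $\bar v:=\frac1N\sum_jv_j$.

\begin{lemma}\label{lem:tracking}
Let $L=1$, $\rho=N$, and $\tau:=N/\alpha$. There is a universal $\epsilon\in(0,1]$ such that, for $\alpha=\epsilon c/\sqrt N$ and all compressors in Assumption~\ref{ass:comp},
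\[
\max_j\|\hat v_j-\bar v\|\lesssim\tau\max_j\|\Delta x_j\|+\sqrt{(\tau+c^{-2})\Gamma}.
\]
For identity compressors and $\alpha=1/5$, the same bound holds without $c^{-2}$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:tuning} and~\ref{app:tracking}.

\subsection{Proof of Theorem~\ref{th:ring}}\label{sec:ring}

(i) We have $k_1<1$ and $\min\{k_1,\bar\rho k_1^2\}\le\bar\rho^{1/2}k_1^{3/2}$. Thus Lemma~\ref{lem:tuning} gives
\[
\frac b{24K}\le4\max\{\bar\rho^{-1/2},k_1\}\min\{k_1,\bar\rho k_1^2\}\le4k_1^{3/2}.
\]
The claim follows from $192(2\pi)^{3/2}<3100$.

(ii) Use the tuning of Lemma~\ref{lem:tracking} with $\delta=1$. Let $d_j$ be the difference between the first and second halves of $\hat v_j-\bar v$, and let $\mathsf d:=\max_j\|d_j\|$. With bars denoting averages, set $g:=\frac1N\sum_j\nabla f_j(x_j)-\bar d$. Then
\[
\bar x^{t+1}=\bar x^t-\gamma g^t,\qquad (x_j-\bar x)^{t+1}=(1-\gamma)(x_j-\bar x)^t+\gamma(d_j-\bar d)^t .
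\]
For $\gamma\le1$, it follows that
\[
\|x_j-\bar x\|\le2\mathsf d,\qquad\|g-\nabla f(\bar x)\|\le3\mathsf d,\qquad\|\Delta x_j\|\le\gamma(\|g\|+4\mathsf d).
\]
Choose $\gamma\tau$ to be a sufficiently small universal constant. Lemma~\ref{lem:tracking} then gives $3\mathsf d\le\frac12\|g\|+\varepsilon$ with $\varepsilon^2\lesssim(\tau+c^{-2})\Gamma$. By~\eqref{eq:descent} and $\|\nabla f(x_j)\|\le\|\nabla f(\bar x)\|+2\mathsf d$, we obtain $K\lesssim\tau+c^{-2}$, where $\tau=N^{3/2}/(\epsilon c)$. For identity compressors, the same argument gives $K\lesssim\tau=5N$.\hfill$\square$

\section{Conclusions}

We determined, up to a constant and on every graph, the optimal complexity of linear time-invariant modular methods with link-dependent contractive compressors. It contains a logarithm of the diameter, which can be removed by unbiased compression or by feeding the link state back to the sender. For Compressed ADMM-Tracking Gradient on a ring, the optimal exponent of $N$ under worst-case contractive compression is $3/2$. Whether specific sparsifiers such as Top-$k$ cause similar losses remains open.

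\appendices

\section{Proof of Lemma~\ref{lem:gauge}}\label{app:gauge}

Each link contains a delay. Hence the closed-loop equations have a unique solution in formal power series, whether or not they are stable. Take the solution of the first scenario. For every $i$, multiply by $\Phi^{\ell_i}$ the state of agent $i$, its estimate, its gradient, its outgoing messages $u_{ij}$, and its incoming link states $m_{ji}$.

For $i\in\cS$ nothing changes, since $\ell_i=0$. For $i\notin\cS$, the local equations are linear, homogeneous, and time-invariant with zero initial state, so they still hold. A link equation $m_{ij}=Fu_{ij}$ becomes $m_{ij}'=\Phi^{\ell_j-\ell_i}Fu_{ij}'$. Since $\Phi F_{\kappa_0}=F_{\bar\kappa_0}$ and $\Phi^{-1}F_{\bar\kappa_0}=F_{\kappa_0}$, these are the link equations of the second scenario. The claim follows by uniqueness.\hfill$\square$

\section{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

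A rational series with square-summable coefficients has no poles in $|\zeta|\le1$. By the Cauchy--Schwarz inequality, any such series $E$ satisfies
\begin{equation}\label{eq:CS}
|(1-\zeta)E(\zeta)|^2\le\frac{1-\zeta}{1+\zeta}\sum_t|E^t|^2,\qquad0<\zeta\le1.
\end{equation}
Set $h:=1/(4K')$, $r:=1-h\ge3/4$, and $\lambda:=1/(bh)=4K'/b$.

We first show that $\lambda\ge\sqrt2\,\ell$. On $[r,1]$, \eqref{eq:CS} gives $|G_a-1|\le1/\sqrt7$, and hence $|\arg G_a|\le\arctan(1/\sqrt6)$. Following the argument of $\Phi^\ell=G_2/G_1$ continuously from $\zeta=1$ to $\zeta=r$, we obtain from~\eqref{eq:Phi}
\[
2\ell\arctan\frac{bh}{r+bh}\le2\arctan\frac1{\sqrt6}.
\]
By concavity of $\arctan$, this implies $r\lambda+1\ge\sqrt6\,\ell$. Thus $\lambda\ge(\sqrt6-1)\ell\ge\sqrt2\,\ell$.

Next, denote the Poisson average at $r$ by
\[
\langle\psi\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-r^2}{h^2+r\nu^2}\,\psi(e^{\ii\theta})\,d\theta .
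\]
Parseval's identity gives $\langle|G_a-1|^2\rangle\le K'(1-r^2)/r\le7/12$. On the unit circle,
\[
\log|G_1|+\ell\log^+|\Phi|=\log\max_a|G_a|\le\max_a|G_a-1|.
\]
Moreover, $\langle\log|G_1|\rangle\ge\log|G_1(r)|$ by subharmonicity. Therefore
\begin{equation}\label{eq:budget}
\ell\,\langle\log^+|\Phi|\rangle\le\sqrt{7/6}-\log(1-1/\sqrt7)<1.6 .
\end{equation}

It remains to bound the left side from below. With $A:=1+(2b^2-b)\nu^2$, a direct computation gives
\[
|\Phi(e^{\ii\theta})|^2=\frac{A+2b\sin\theta}{A-2b\sin\theta}.
\]
If $\theta\in[0,\pi]$ and $\nu^2\le1/(2b^2)$, then $A\le2$, and so $\log|\Phi|=\operatorname{artanh}(2b\sin\theta/A)\ge b\sin\theta$. Substituting $s=\nu^2$, with $ds=2\sin\theta\,d\theta$, and using $(1-r^2)/r\ge2h$, we get
\[
\langle\log^+|\Phi|\rangle\ge\frac{b(1-r^2)}{4\pi}\int_0^{1/(2b^2)}\frac{ds}{h^2+rs}\ge\frac1{2\pi\lambda}\log\Big(1+\frac38\lambda^2\Big).
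\]
Together with~\eqref{eq:budget} and $\lambda^2\ge2\ell^2$, this yields $3.2\pi\lambda\ge\ell\log(1+\frac34\ell^2)$. The claim follows from $12.8\pi<41$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:relay}}\label{app:relay}

\emph{A single link.} In all cases, sending $w$ produces
\begin{equation}\label{eq:W}
m=\zeta(w+We),\qquad\|e\|\le(4/c)\|\Delta w\|,
\end{equation}
for a filter $W$ of gain at most $\sqrt2$. In cases (i) and (ii), this is~\eqref{eq:linkgain} with $W=1$. In case (iii), \eqref{eq:outer} reads $(1+M)\Delta\xi=-\zeta(\xi+e)$. Thus $\xi+e=We$ with $W:=(1+M)\Delta H_M$, and $|W|^2\le1+1/M$ by~\eqref{eq:Ha}. Now~\eqref{eq:linkgain} gives $\|e\|\le(2/c)(\|\Delta w\|+\sqrt2\|e\|/M)$, which implies~\eqref{eq:W}.

\emph{The filter.} Let $\Sigma:=\sum_{k=1}^D|H|^k$. In cases (i) and (iii), we claim that
\begin{equation}\label{eq:loop}
\nu|W|\Sigma\le8/M\quad\text{for }|\zeta|=1.
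\end{equation}
In case (iii), $\Sigma\le2|H|/(1-|H|^2)$ for $\nu>0$, so~\eqref{eq:Ha} bounds the left side by $2/M$. In case (i), let $a_j:=2^jM$ and distinguish three ranges.
\begin{itemize}
\item If $\nu<1/a_J$, then $\nu\Sigma\le D/a_J\le1/M$.
\item If $1/a_J\le\nu<1/a_1$, take the least $j$ with $a_j\nu\ge1$. Then $2^{-j}>M\nu/2$ and $|H_{a_j}|\le3/4$. Hence $1-|H|\ge M\nu/8$, and $\nu\Sigma\le\nu/(1-|H|)\le8/M$.
\item If $\nu\ge1/a_1$, then $|H|\le\min\{3/4,1/(a_1\nu)\}$, and $\nu\Sigma\le4\nu|H|\le2/M$.
\end{itemize}

\emph{The tree.} Write $j\preceq i$ if $j$ belongs to the subtree of $i$, and $j\prec i$ if also $j\ne i$. Let $d_{ij}$ be the distance in the tree, $\bar\omega_i:=\sum_{j\preceq i}\omega_j>0$, and $R:=\zeta H$. Let $e_j$ be the error on the link from $j$ to its parent. Unrolling~\eqref{eq:relay}, we have
\begin{equation}\label{eq:unroll}
w_i=\sum_{j\preceq i}R^{d_{ij}}\omega_jg_j+\sum_{j\prec i}R^{d_{ij}}We_j .
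\end{equation}
Define the quantities
\[
\mathsf S^2:=\sum_{i\ne o}\frac{\|\Delta w_i\|^2}{\bar\omega_i},\qquad\mathsf E^2:=\sum_{i\ne o}\frac{\|e_i\|^2}{\bar\omega_i},\qquad\mathsf G^2:=\sum_i\omega_i\|\Delta g_i\|^2,
\]
which are finite because the horizon is finite. Each node lies in at most $D$ subtrees with root different from $o$. By the Cauchy--Schwarz inequality, the first sum in~\eqref{eq:unroll} therefore contributes at most $\sqrt D\,\mathsf G$ to $\mathsf S$.

The second sum contributes at most $8\mathsf E/M$. Indeed, the descendants of $i$ at a given distance have disjoint subtrees, so $\sum_{j\prec i}|H|^{d_{ij}}\bar\omega_j\le\Sigma\bar\omega_i$. At each frequency and for any complex vectors $e_j$, it follows that
\[
\sum_{i\ne o}\frac1{\bar\omega_i}\Big|\sum_{j\prec i}R^{d_{ij}}e_j\Big|^2\le\Sigma\sum_{i\ne o}\sum_{j\prec i}|H|^{d_{ij}}\frac{|e_j|^2}{\bar\omega_j}\le\Sigma^2\sum_{j\ne o}\frac{|e_j|^2}{\bar\omega_j}.
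\]
In cases (i) and (iii), we conclude by~\eqref{eq:loop}. In case (ii), the errors of one iteration are conditionally centered and independent given the past. Errors on different links are thus orthogonal at all pairs of times. The squared contribution is then at most
\[
\sum_{j\ne o}\frac1{\bar\omega_j}\sum_{k=1}^D\|\Delta R^ke_j\|^2\le\frac{\mathsf E^2}{M(M+1)},
\]
because $\nu^2\sum_{k=1}^D|H_M|^{2k}\le1/(M(M+1))$ by~\eqref{eq:Ha}.

We have shown that $\mathsf S\le\sqrt D\,\mathsf G+8\mathsf E/M$. Since $\mathsf E\le4\mathsf S/c$ by~\eqref{eq:W}, we get $\mathsf E\le8\sqrt D\,\mathsf G/c$. Finally, use~\eqref{eq:unroll} at the root, with $|1-R^k|\le k(\sigma+1)\nu$ and $\sum_{j\ne o}\bar\omega_j\le D$. This gives
\[
\Big\|w_o-\sum_j\omega_jg_j\Big\|\le D(\sigma+1)\mathsf G+\sqrt{2D}\,\mathsf E\le D\Big(\sigma+1+\frac{12}c\Big)\mathsf G\le\tau\mathsf G.\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:tuning}}\label{app:tuning}

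In every instance below, the trajectory has the form $x_j=e^{\ii kj}X$ for a scalar signal $X$.

\emph{First inequality.} Use the multiplier $2c$, so that $\Lambda=1+p/\eta+bp^2/\alpha$, and the costs $f_j(x)=\frac L2|x-e^{\ii kj}|^2$. By~\eqref{eq:catg} and~\eqref{eq:Y},
\[
\Delta X=\frac{\delta L}{\delta L+Q_k},\qquad Q_k:=\frac p\gamma(1+Y_k)+Y_k .
\]
For $k=0$, \eqref{eq:K} gives $\sum_t|X^t-1|^2\le\frac32K$. For $k=k_1$, it gives $\sum_t|X^t|^2\le K$. Evaluate at the real point $p=p_0:=1/(24K)$. By~\eqref{eq:CS}, $\Delta X\ge3/4$ in the first case and $\Delta X\le1/4$ in the second. Equivalently,
\[
Q_0\le\delta L/3,\qquad Q_{k_1}\ge3\delta L.
\]
At this point $0<\varphi<1$, so $Y_{k_1}\ge Y_0>0$ and
\[
9\le Q_{k_1}/Q_0\le Y_{k_1}/Y_0\le1+S_{k_1}^2/\varphi^2 .
\]
Thus $\varphi\le k_1/5<1/3$, which implies $\Lambda<2$ and $\varphi\ge p_0/(3\eta)$. This proves $p_0\le\eta k_1$. We also obtain
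\begin{equation}\label{eq:deltalow}
\delta L\ge3Q_0\ge\frac{3p_0}\gamma+6\rho\varphi\ge2\min\{1,\rho\}\,p_0\Big(\frac1\gamma+\frac1\eta\Big).
\end{equation}

\emph{Second inequality.} Keep the multiplier $2c$, and take the nonconvex costs
\[
f_j(x)=\tfrac L8|x|^2-\tfrac{3L}8\re(e^{-2\ii k_1j}x^2)-\re(e^{-\ii k_1j}x).
\]
Their Hessians have eigenvalues $L$ and $-L/2$, and $f(x)=\frac L8|x|^2$, so Assumption~\ref{ass:cost} holds. For real $a$, we have $\nabla f_j(ae^{\ii k_1j})=-(La/2+1)e^{\ii k_1j}$. Since~\eqref{eq:Y} has real coefficients, the trajectory lies in the mode $k_1$ with $X$ real, and
\[
\Delta X=\frac{\delta(\Lambda^2-1)}{\chi(p)},\qquad\chi(p):=(\Lambda^2-1)\Big(Q_{k_1}-\frac{\delta L}2\Big).
\]
Here $\chi$ is a real polynomial with
\[
\chi(0)=8\rho S_{k_1}^2>0,\qquad\chi'(0)=8\rho S_{k_1}^2\Big(\frac1\gamma+\frac1\eta\Big)-\frac{\delta L}\eta .
\]
By~\eqref{eq:K}, $X$ has no pole in the region~\eqref{eq:region}. By~\eqref{eq:positive}, $\chi$ has no root there. Hence all its roots $p_l$ satisfy $\re(1/p_l)<0$, and $\chi'(0)/\chi(0)=-\sum_l1/p_l>0$. It follows that $\delta L\le2\rho\eta k_1^2(1/\gamma+1/\eta)$. Comparing with~\eqref{eq:deltalow}, we obtain $p_0\le\bar\rho\eta k_1^2$.

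\emph{Third inequality.} Since $\eta b\le1$, we may assume $\rho\ge4$. Let $k_0:=\max\{\rho^{-1/2},k_1\}\le1/2$, and choose a mode $k\in[k_0,2k_0]$. Suppose, for a contradiction, that $\eta b>4k_0$.

On every link, use the multiplier $2c$ on the first half of the message and $\kappa_0$ on the second half. Let $Y_k^{(1)}$ and $Y_k^{(2)}$ be the corresponding functions in~\eqref{eq:Y}. Since $\sin k\ge5k/6$, $\rho k^2\ge1$, and $\rho k\ge2$, we have
\[
B_1:=1+4\rho S_k^2\le2\rho k^2,\qquad B_2:=\sqrt{4\rho^2\sin^2k-1}\ge\rho k .
\]
The equation $1+Y_k^{(2)}=0$ is quadratic in $1/\varphi=1+2/(\Lambda-1)$. One solution is $\Lambda=\Lambda_0$, where
\[
\frac1{\Lambda_0-1}=-\frac{B_1+\ii B_2}{8\rho S_k^2}.
\]
The two roots $p_1,p_2$ of $(1+p/\alpha)(1+p/\kappa_0)=\Lambda_0$ satisfy
\[
\re\Big(\frac1{p_1}+\frac1{p_2}\Big)=\re\frac{1/\eta+\ii b}{\Lambda_0-1}=\frac{bB_2-B_1/\eta}{8\rho S_k^2}>0,
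\]
because $\eta b>2k$. One of them, say $p_1$, therefore lies in the region~\eqref{eq:region}.

For the costs $f_j(x)=\frac\mu2|x-e^{\ii kj}|^2$ with $0<\mu\le L$, we have
\[
\Delta X=\frac{\delta\mu}{\delta\mu+\psi},\qquad\psi:=\Big(\frac p\gamma+1-\frac1{1+Y_k^{(1)}}\Big)\big(1+Y_k^{(2)}\big).
\]
By~\eqref{eq:positive}, $\psi$ is analytic at $p_1$ and vanishes there. It is not constant, since it grows linearly as $p\to\infty$. By the open mapping theorem, for small $\mu$ it takes the value $-\delta\mu$ in the region~\eqref{eq:region}. Then $X$ has a pole in the open unit disk, which contradicts~\eqref{eq:K}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:tracking}}\label{app:tracking}

Define $\Lambda$, $\varphi$, and $Y_k$ with $\kappa=1$, and regard the link errors as inputs. By~\eqref{eq:linkgain}, $\Lambda z_{ij}=u_{ji}+e_{ji}$. Thus~\eqref{eq:z} holds with $e_{ij}^+$ and $e_{ij}^-$ added to its two numerators, where $e_{ij}^\pm:=(e_{ji}\pm e_{ij})/2$. Consequently,
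\begin{equation}\label{eq:u}
u_{ij}=\frac{N\Lambda(\hat v_i+\hat v_j)-e^+_{ij}}{\Lambda+1}-\frac{N\Lambda(\hat v_j-\hat v_i)+e^-_{ij}}{\Lambda-1}.
\end{equation}

\emph{Scalar estimates.} Let $|\zeta|=1$, $\zeta\ne1$, and note that $\alpha\le1/5$ in both cases of the lemma. We have
\[
|\Lambda|^2-1=(1-\alpha)\nu^2/\alpha^2,\qquad(1-\alpha)\nu/\alpha\le|\Lambda-1|\le(1+\alpha)\nu/\alpha .
\]
Hence $\re(1/\varphi)=(|\Lambda|^2-1)/|\Lambda-1|^2\ge1/2$. With $\varrho:=|\varphi|$, this implies
\[
\varrho\le2,\qquad\re\varphi\ge\varrho^2/2,\qquad|\Lambda+1|\ge2,\qquad|\Lambda|\le\tfrac32|\Lambda+1|,
\]
and $\varrho$ is within universal factors of $\min\{1,\nu/\alpha\}$. Set
\[
\mu_k:=C_k\varrho+S_k\ge\varrho/2,\qquad\Omega_k:=|1+Y_k|\varrho/\mu_k .
\]
We claim that
\begin{equation}\label{eq:Omega}
\Omega_k\gtrsim1+N|C_k\varrho-S_k|+N\mu_k^2 .
\end{equation}
First, $|1+Y_k|\ge|Y_k|$ gives $\Omega_k\ge2N|C_k\varrho-S_k|$. If $S_k\le2\varrho$, then $3\Omega_k\ge\re(1+Y_k)\ge1+N\mu_k^2/2$. If $S_k>2\varrho$, then $\Omega_k\ge NS_k$, while $S_k\ge2/N$ and $\mu_k\le\frac32S_k$. This proves~\eqref{eq:Omega}. Since $|C_k\varrho-S_k|\ge\frac2\pi\big|\arctan\varrho-|k|/2\big|$ and the modes are spaced by $2\pi/N$, it also follows that $\sum_k\Omega_k^{-2}\lesssim1$.

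\emph{Frequency responses.} Let $[k]$ denote the amplitude of mode $k$. For a family indexed by agents or links, let $|\cdot|_\circ^2$ be the sum of the squared norms divided by $N$, and define $\|\cdot\|_\circ$ likewise. Summing $e^+$ and $e^-$ over the two neighbors multiplies the moduli of their amplitudes by $2C_k$ and $2S_k$, respectively. Therefore
\begin{equation}\label{eq:vhat}
\Big|\hat v_{[k]}-\frac{v_{[k]}}{1+Y_k}\Big|\lesssim\Big(\frac{C_k}{|\Lambda+1|}+\frac{S_k}{|\Lambda-1|}\Big)\frac{|e_{[k]}|}{|1+Y_k|}=\frac{|e_{[k]}|}{|\Lambda+1|\,\Omega_k}.
\end{equation}
We have $|Y_0/(1+Y_0)|\lesssim\min\{1,N\varrho\}$. For $k\ne0$, we have $1/|1+Y_k|=\varrho/(\mu_k\Omega_k)\lesssim\min\{1,N\varrho\}/\Omega_k$. Summing over the modes with the Cauchy--Schwarz inequality gives, for every agent $j$,
\begin{equation}\label{eq:first}
|\hat v_j-\bar v|\lesssim\min\{1/\nu,\tau\}\,|\Delta v|_\circ+|e|_\circ .
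\end{equation}
By~\eqref{eq:u}, $|u_{[k]}|\lesssim(N\mu_k/\varrho)|\hat v_{[k]}|+|e_{[k]}|/|\Lambda-1|$. With~\eqref{eq:vhat}, this gives
\[
|\Delta u_{[k]}|\lesssim\frac N{\Omega_k}|\Delta v_{[k]}|+\alpha\Big(1+\frac{N\mu_k}{\Omega_k}\Big)|e_{[k]}|.
\]
By~\eqref{eq:Omega}, we conclude that
\begin{equation}\label{eq:second}
|\Delta u|_\circ\lesssim\frac N{1+N\varrho^2}|\Delta v|_\circ+\alpha\sqrt N\,|e|_\circ .
\end{equation}

\emph{Signal bounds.} The filters from $(\Delta v,e)$ to $\hat v_j-\bar v$ and to $\Delta u$ have no poles in the open disk, by~\eqref{eq:positive}. They have none on the circle, by~\eqref{eq:first} and~\eqref{eq:second}. Let $\mathsf X:=\max_j\|\Delta x_j\|$. The signal $\Delta v$ is the sum of an impulse $v^0$, with $|v^0|_\circ^2\le\Gamma$, and a signal whose norm $\|\cdot\|_\circ$ is at most $\sqrt2\,\mathsf X$. For the impulse, we use Parseval's identity and
\[
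\int_{-\pi}^\pi\min\{1/\nu,\tau\}^2d\theta\lesssim\tau,\qquad\int_{-\pi}^\pi\frac{N^2\,d\theta}{(1+N\varrho^2)^2}\lesssim\alpha N^{3/2}+1 .
\]
We obtain
\begin{align*}
\|\hat v_j-\bar v\|&\lesssim\tau\mathsf X+\sqrt{\tau\Gamma}+\|e\|_\circ,\\
\|\Delta u\|_\circ&\lesssim N\mathsf X+\sqrt{(\alpha N^{3/2}+1)\Gamma}+\alpha\sqrt N\|e\|_\circ .
\end{align*}
For identity compressors $e=0$, and the first line is the claim. Otherwise, insert $\alpha=\epsilon c/\sqrt N$ in the second line and use $\|e\|_\circ\le(2/c)\|\Delta u\|_\circ$. For a small universal $\epsilon$, this gives
\[
\|e\|_\circ\lesssim(N/c)\mathsf X+\sqrt{(N/c+c^{-2})\Gamma}.
\]
Since $N/c\le\tau$, the first line completes the proof.\hfill$\square$

\end{document}
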